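# A Short Convergence Proof for Bayesian Over-the-Air FedAvg via an Exact Reference Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless federated averaging Langevin dynamics (WFALD) samples from a Bayesian posterior by alternating local stochastic gradient steps with noisy over-the-air aggregation. Zhang, Liu, Simeone, and Zhu bounded its 2-Wasserstein error by combining a discretization analysis of the Langevin diffusion with an analysis of client drift. This paper gives a proof that needs neither. We compare WFALD with a copy of itself whose gradients are evaluated along a Hamiltonian trajectory. The device average of this copy is an exact posterior sample, and one contraction inequality bounds its distance from WFALD. The proof covers all learning rates and aggregation rates of the original theorem and gives smaller constants. It also removes the bounded-gradient hypothesis, which contradicts strong convexity. The channel-noise term of the original bound then needs an index correction, which we show to be necessary.

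## I. Introduction

*Bayesian federated learning* seeks samples from a posterior distribution whose data are spread over many devices. In *federated averaging Langevin dynamics* (FALD) [2], [3], each device runs a noisy gradient recursion and a server occasionally averages the results. *Wireless FALD* (WFALD) [1] computes this average over the air and, following [4], lets the receiver noise supply the sampling noise. The main theorem of [1] bounds the 2-Wasserstein distance between the averaged particle and the posterior.

Existing analyses compare the averaged particle with a stationary Langevin diffusion, as is done for a single device in [5], [6]. This average does not obey a closed recursion, so one must also bound the disagreement among devices, known as *client drift*. Reference [2] does so through uniform moment bounds on the iterates, for learning rates up to $1/(2L)$, where $L$ is the smoothness constant. Reference [3] treats random aggregation times, under a learning-rate limit proportional to the aggregation rate. The proof outlined in [1] assumes bounded gradients, and adapts [6, Theorem 1], [4, Proposition 1], and [3, Lemma 10].

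Our argument draws on several known ideas. A Langevin step is one leapfrog step of Hamiltonian Monte Carlo [7]. Comparison with the exact Hamiltonian flow is standard for that method [8], of which [9] studies a federated version. Reference [10] analyzes decentralized gradient descent as a contraction on the stacked iterates. Finally, the analysis of random reshuffling in [11] uses a reference sequence whose gradients are evaluated at the optimum. Our reference protocol is a sampling counterpart of that device.

The contributions are the following.

- **An exact reference protocol:** We construct a version of FALD whose device average has exactly the posterior distribution at every iteration.
- **A short convergence proof:** We derive the bound of [1] from one recursion. The proof uses no stochastic calculus, and no drift or moment estimate for the WFALD iterates.
- **Consistent hypotheses:** The hypotheses printed in [1] cannot all hold, so the printed theorem is vacuously true. We prove the bound under weaker, satisfiable hypotheses, with one necessary correction to the indices of its channel-noise term.

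## II. System Model

### A. Learning Problem

Device $k\in\{1,\dots,K\}$ has a cost $f_k:\mathbb R^d\to\mathbb R$. The target posterior is $\pi\propto e^{-f}$, where $f=\sum_k f_k$.

A *stack* is a tuple $x=(x_1,\dots,x_K)$ of vectors in $\mathbb R^d$. We identify a vector $y$ with the stack $(y,\dots,y)$, and write

$$
\bar x=\frac1K\sum_k x_k,\qquad x^\perp=x-\bar x,\qquad g(x)=\big(\nabla f_1(x_1),\dots,\nabla f_K(x_K)\big).
$$

With $|\cdot|$ the Euclidean norm, random stacks are measured by

$$
\|x\|^2=\mathbb E\Big[\frac1K\sum_k|x_k|^2\Big].
$$

The maps $x\mapsto\bar x$ and $x\mapsto x^\perp$ are orthogonal projections, so they do not increase this norm. For random vectors $y,y'$, the 2-Wasserstein distance $W_2$ between their laws is at most $\|y-y'\|$, with equality for an optimal coupling.

### B. Protocol and Communication Model

Let $X_s$ be the stack of local particles at iteration $s$. The devices start from a common particle $X_0$ with finite second moment, as in [3] and as the drift lemma of [1] presupposes.

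At iteration $s$, device $k$ draws a fresh mini-batch and computes $w_{s,k}=X_{s,k}-\eta\hat\nabla f_k(X_{s,k})$, where $\eta$ is the learning rate. An independent shared coin $B_s$ equals $1$ with probability $p_c\in(0,1]$.

If $B_s=0$, each device adds its own $\mathcal N(0,2\eta I)$ noise to $w_{s,k}$. If $B_s=1$, the devices transmit with channel inversion and common gain

$$
\alpha_s=\min\Big\{\sqrt{\frac{N_0}{2\eta K}},\ \min_k\frac{\sqrt P\,|h_{s,k}|}{|w_{s,k}|}\Big\},
$$

and all of them adopt the particle $\bar w_s+z_s/(K\alpha_s)$. Here $P$ is the power budget and $z_s\sim\mathcal N(0,N_0I)$ is the receiver noise. The nonzero channel gains $h_{s,k}$ are deterministic or independent of the other random inputs.

The aggregation noise has variance $2\eta/K+\beta_s$ per coordinate, where

$$
\beta_s=\frac{N_0}{(K\alpha_s)^2}-\frac{2\eta}{K}\ \ge 0
$$

is the *residual noise power*. It is defined at every iteration and is independent of $B_s$. We take $\mathbb E\beta_s<\infty$, since otherwise the bounds involving it are infinite.

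### C. Assumptions on the Local Costs

**Assumption 1 (Smoothness).** Each $\nabla f_k$ is $L$-Lipschitz.

**Assumption 2 (Strong Convexity).** Each $f_k$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3 (Stochastic Gradients).** For every $y$, the estimate $\hat\nabla f_k(y)$ has mean $\nabla f_k(y)$ and mean squared error at most $\sigma_k^2$.

Reference [1] further assumes that $|\nabla f_k|\le G$ on all of $\mathbb R^d$. This contradicts Assumption 2, which gives $|\nabla f_k(y)-\nabla f_k(0)|\ge\mu|y|$; the conflict is well known [10], [12]. We make no use of this contradiction. Instead, we let $G$ be any number such that

$$
\frac1K\sum_k\int|\nabla f_k|^2\,d\pi\le G^2. \tag{1}
$$

A uniform bound would imply (1) with the same $G$. Moreover, (1) places no restriction on the costs: its left side is finite because the gradients are Lipschitz and $\pi$ has Gaussian tails. Appendix B covers the other natural reading, in which $G$ bounds the gradients along the iterates.

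Throughout, we set

$$
\gamma=\max\{1-\eta\mu,\ \eta L-1\},\qquad \sigma^2=\frac1K\sum_k\sigma_k^2,\qquad d'=\frac{K-1}{K}\,d .
$$

This is the same $\gamma$ as in [1].

## III. Coupling WFALD with an Exact Sampler

### A. Overview of the Coupling

We first write both kinds of iteration as one update. Let $M_sx=x$ if $B_s=0$, and $M_sx=\bar x$ if $B_s=1$. Let $\zeta_s$ be the stack of mini-batch errors $\hat\nabla f_k(X_{s,k})-\nabla f_k(X_{s,k})$. Take fresh independent $\mathcal N(0,I)$ vectors $\xi_{s,1},\dots,\xi_{s,K}$ and $\Delta_s$. Then WFALD can be realized as

$$
X_{s+1}=M_s\big[X_s-\eta g(X_s)-\eta\zeta_s+\sqrt{2\eta}\,\xi_s\big]+B_s\sqrt{\beta_s}\,\Delta_s. \tag{2}
$$

Indeed, when $B_s=1$, the noise $\sqrt{2\eta}\,\bar\xi_s+\sqrt{\beta_s}\Delta_s$ has the required conditional law $\mathcal N(0,(2\eta/K+\beta_s)I)$.

We compare (2) with the *reference protocol*

$$
Z_{s+1}=M_s\big[Z_s-\eta u_s+\sqrt{2\eta}\,\xi_s\big], \tag{3}
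$$

which uses the same coins and the same $\xi_s$. The surrogate gradients $u_s$ will be chosen so that $\bar Z_s\sim\pi$. The reference devices move apart between aggregations much as the real ones do. We can therefore compare the two protocols device by device, and the sampling noise cancels.

### B. Design of the Reference Protocol

Let $Y_0\sim\pi$ be optimally coupled with $X_0$, the pair being independent of all other random inputs, and set $Z_0=Y_0$. Given $Y_s$, solve the ordinary differential equation

$$
\ddot q_s(t)=-\frac{2\eta}{K}\nabla f(q_s(t)),\qquad q_s(0)=Y_s,\qquad \dot q_s(0)=\sqrt{2\eta}\,\bar\xi_s. \tag{4}
$$

It has a unique global solution because $\nabla f$ is Lipschitz. Define

$$
Y_{s+1}=q_s(1),\qquad u_s=\int_0^1 2(1-t)\,g(q_s(t))\,dt. \tag{5}
$$

Taylor's formula $q_s(1)=q_s(0)+\dot q_s(0)+\int_0^1(1-t)\ddot q_s(t)\,dt$ now reads

$$
Y_{s+1}=Y_s-\eta\bar u_s+\sqrt{2\eta}\,\bar\xi_s.
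$$

This is the device average of (3). Hence $\bar Z_s=Y_s$ for every $s$.

### C. Convergence Analysis

Write $D_s=W_2(\operatorname{law}(\bar X_s),\pi)$. The following result is proved in Appendix A.

**Theorem 1.** *Let $0<\eta\le 2/L$, let Assumptions 1–3 hold, and let $G$ satisfy (1). For every $s\ge0$,*

$$
D_s^2\le\gamma^sD_0^2+p_cd\sum_{j=1}^{s}\gamma^{s-j}\,\mathbb E\beta_{j-1}+\frac{\eta^2\sigma^2}{1-\gamma}+\frac{\eta^2L^2r^2}{(1-\gamma)^2}, \tag{6}
$$

*where*

$$
r^2=\frac{2\eta d}{3K}+6(1-p_c)\Big(\frac{\eta^2G^2}{p_c^2}+\frac{\eta d'}{p_c}\Big).
$$

*In particular, with $\rho=(1+\gamma)/2$,*

$$
D_s^2\le\rho^{2s}D_0^2+p_cd\sum_{j=1}^{s}\rho^{2(s-j)}\,\mathbb E\beta_{j-1}+C, \tag{7}
$$

*where $C$ is the constant of [1, Theorem 1]:*

$$
C=\frac{8(1+\gamma)}{3(1-\gamma)^2}\Big[\frac{\eta^4L^3d}{3K}+\eta^3L^2d+\Big(\eta^2+\frac{4\eta^4L^2}{p_c}\Big)\sigma^2+\frac{6\eta^4L^2G^2}{p_c^2}+\frac{4\eta^3L^2d'}{p_c}\Big].
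$$

At $\eta=2/L$ we have $\gamma=1$, and the right sides are infinite, as in [1].

Inequality (7) is the bound of [1], except that the channel term is printed there as

$$
p_cd\sum_{j=0}^{s-1}\rho^{2(s-j)}\beta_s. \tag{8}
$$

In (7), each round contributes its own expected noise power, and the noise of the latest round is not discounted. Section IV shows that (8) fails in general once the hypotheses can be satisfied.

The printed indexing does remain valid for moderate noise, including the high-SNR case of zero residual noise. Suppose that $\mathbb E\beta_j\le\beta$ for all $j<s$, with $p_c\beta\le2\eta$, and read $\beta_s$ in (8) as $\beta$. The channel term of (7) then exceeds (8) by at most $(1-\rho^{2s})p_c\beta d\le2\eta d$. This excess is absorbed, because the proof gives (7) with $C-2\eta d$ in place of $C$.

## IV. A Gaussian Example

To see that the index correction is needed, take $K=d=p_c=1$, $f(y)=y^2/2$, exact gradients, $X_0=1$, and $\eta=0.01$. Then $\mu=L=1$, $\gamma=0.99$, and $\pi=\mathcal N(0,1)$. Choose the first channel gain so that $\beta_0=b\ge100$, and all later gains so large that $\mathbb E\beta_j\le1$. Since

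$$
\mathbb EX_{j+1}^2=\gamma^2\,\mathbb EX_j^2+2\eta+\mathbb E\beta_j,
$$

we have $\mathbb EX_1^2\ge b$ and $\mathbb EX_j^2\le b+2$ for all $j$. Thus $G^2=b+2$ bounds the mean squared gradient both under $\pi$ and along the entire run.

The triangle inequality gives $D_1^2\ge(\sqrt b-1)^2$. Now use (8) as the channel term at $s=1$, and allow $\beta_s$ to stand for any number up to $b$. The resulting bound is at most

$$
\big(\rho^2+16(1+\gamma)\eta^2\big)b+O(1)\le0.994\,b+O(1),
$$

which is smaller than $D_1^2$ for large $b$.

## V. Conclusion

The convergence bound for WFALD follows from one contraction against a protocol whose average samples the posterior exactly. We have not tried to optimize the dependence on the learning rate. It would be interesting to know whether the sharper single-device bias estimates of [13] can be combined with this coupling.

## Appendix

### A. Proof of Theorem 1

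Assume $\eta<2/L$, so that $0\le\gamma<1$. We use two textbook facts.

**(F1) Gradient steps contract.** Under Assumptions 1 and 2, the map $y\mapsto y-\eta\nabla f_k(y)$ is $\gamma$-Lipschitz (see, e.g., [10, Eq. (28)]). Hence so is $T(x)=x-\eta g(x)$ on stacks.

**(F2) Hamiltonian flows preserve energy and volume.** They therefore preserve the probability density proportional to $e^{-H}$, where $H$ is the energy (see, e.g., [7]).

A Lipschitz gradient suffices for (F2). Energy conservation is the chain rule. For volume, mollify the potential: the gradients converge uniformly, so the flows converge uniformly by Grönwall's inequality, and Liouville's theorem passes to the limit.

**Lemma 1 (Accuracy of the Reference Protocol).** *For every $s$, we have $Y_s\sim\pi$ and $\|u_s-g(Z_s)\|\le Lr$.*

*Proof.* Equation (4) is Hamiltonian, with energy $H(q,\dot q)=f(q)+K|\dot q|^2/(4\eta)$. If $Y_s\sim\pi$, its initial condition has law $\pi\otimes\mathcal N(0,(2\eta/K)I)\propto e^{-H}$. By (F2), the pair $(q_s(t),\dot q_s(t))$ has this law for all $t$. Induction gives $Y_s\sim\pi$ for all $s$.

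It follows that $\|g(q_s(t))\|\le G$ and, by integrating the velocity, that $\|q_s(t)-Y_s\|\le t\sqrt{2\eta d/K}$. Integrating against the probability density $2(1-t)$ in (5) yields

$$
\|u_s\|\le G,\qquad \|u_s-g(Y_s)\|\le L\delta,\qquad\text{where }\ \delta=\tfrac13\sqrt{2\eta d/K}. \tag{9}
$$

Let $A\le s$ be the number of local iterations since the last aggregation, or since the start if there was none. Then $Z_{s-A}^\perp=0$, so (3) gives

$$
Z_s-Y_s=Z_s^\perp=\sum_{j=s-A}^{s-1}\big(-\eta u_j^\perp+\sqrt{2\eta}\,\xi_j^\perp\big).
$$

The sequence $(u_j,\xi_j)$ is independent of the coins, and hence of $A$. The $\xi_j^\perp$ are independent and centered, with $\|\xi_j^\perp\|^2=d'$. Conditionally on $A$, the sum therefore has norm at most $\eta GA+\sqrt{2\eta d'A}$. Combining this with (9) and Assumption 1, we obtain

$$
\|u_s-g(Z_s)\|\le L\Big(\delta+\eta G\sqrt{\mathbb EA^2}+\sqrt{2\eta d'\,\mathbb EA}\Big).
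$$

Since $\mathbb P(A\ge m)\le(1-p_c)^m$, we have $\mathbb EA\le(1-p_c)/p_c$ and $\mathbb EA^2\le2(1-p_c)/p_c^2$. The inequality $(a+b+c)^2\le3(a^2+b^2+c^2)$ completes the proof. ∎

*Proof of Theorem 1.* Let $e_s=\|X_s-Z_s\|$. Then $e_0=D_0$, and $D_s\le\|\bar X_s-\bar Z_s\|\le e_s$ because $\bar Z_s\sim\pi$. Subtracting (3) from (2) gives

$$
X_{s+1}-Z_{s+1}=M_s\big[T(X_s)-T(Z_s)+\eta\big(u_s-g(Z_s)\big)\big]-\eta M_s\zeta_s+B_s\sqrt{\beta_s}\,\Delta_s.
$$

The three terms on the right are orthogonal. Indeed, $\zeta_s$ is centered given $(X_s,Z_s,u_s,B_s)$, and $\Delta_s$ is centered and independent of all the other variables on the right. As $M_s$ does not increase norms, (F1) and Lemma 1 give

$$
\begin{aligned}
e_{s+1}^2&\le(\gamma e_s+\eta Lr)^2+\eta^2\sigma^2+p_cd\,\mathbb E\beta_s\\
&\le\gamma e_s^2+\frac{\eta^2L^2r^2}{1-\gamma}+\eta^2\sigma^2+p_cd\,\mathbb E\beta_s,
\end{aligned} \tag{10}
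$$

where the second step is convexity of the square. Iterating (10) proves (6).

To deduce (7), note that $\gamma\le\rho^2$. It remains to compare the last two terms of (6) with $C$. After multiplication by $(1-\gamma)^2$, their coefficients are as follows.

| Term | $\eta^2\sigma^2$ | $\eta^3L^2d$ | $\eta^4L^2G^2/p_c^2$ | $\eta^3L^2d'/p_c$ | $\eta^4L^2\sigma^2/p_c$ |
|---|---|---|---|---|---|
| In (6), at most | $1$ | $2/3$ | $6$ | $6$ | $0$ |
| In $C$, at least | $8/3$ | $8/3$ | $16$ | $32/3$ | $32/3$ |

This proves (7). Since $1-\gamma\le\eta L$, the term $\eta^3L^2d$ leaves a margin of at least $2\eta d$. ∎

### B. Gradients Bounded Along the Iterates

This subsection is not needed for Theorem 1. It shows that (7) also holds if (1) is replaced by the condition $\|g(X_j)\|\le G$ for all $j$, a mean-square form of [4, Assumption 3].

This condition concerns the actual iterates, so we use the usual drift recursion, in the manner of [1], [3]. Let $v_s=\|X_s^\perp\|$. Then $v_0=0$, and (2) with Young's inequality gives

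$$
\begin{aligned}
v_{s+1}^2&\le(1-p_c)\big[(v_s+\eta G)^2+\eta^2\sigma^2+2\eta d'\big]\\
&\le\Big(1-\frac{p_c}{2}\Big)v_s^2+\frac{2\eta^2G^2}{p_c}+\eta^2\sigma^2+2\eta d'.
\end{aligned}
$$

Summing the geometric series, we find

$$
(\delta+v_s)^2\le2\delta^2+2v_s^2\le\tilde r^2:=\frac{4\eta d}{9K}+\frac{8\eta^2G^2}{p_c^2}+\frac{8\eta d'}{p_c}+\frac{4\eta^2\sigma^2}{p_c}.
$$

The difference $\bar X_{s+1}-Y_{s+1}$ is the device average of

$$
T(\bar X_s)-T(Y_s)+\eta\big[g(\bar X_s)-g(X_s)+u_s-g(Y_s)\big]-\eta\zeta_s+B_s\sqrt{\beta_s}\,\Delta_s.
$$

The bracket has norm at most $L(v_s+\delta)\le L\tilde r$, by the second inequality in (9), which does not use (1). Hence (10) holds for $e_s=\|\bar X_s-Y_s\|$ with $\tilde r$ in place of $r$. The first row of the table becomes $1,\ 4/9,\ 8,\ 8,\ 4$, and (7) follows with the same margin. ∎
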